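\documentclass{article}

\usepackage[preprint]{neurips_2025}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\setR}{\mathbb R}
\newcommand{\bD}{{\bf D}}
\newcommand{\Loss}{\textsc{Loss}}
\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\norm}[2]{\lVert #1 \rVert_{#2}}
\DeclareMathOperator{\splus}{sp}
\DeclareMathOperator{\size}{size}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{On the Price of Pairwise Monotonicity\\ in Nonconvex DPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bareilles et al.\ showed that preference learning is \emph{pairwise monotone}: reporting that $y$ beats $z$ does not lower the score of $y$ relative to $z$. Their guarantee is infinitesimal for general models, and global for strongly convex losses. We determine what the global guarantee costs without convexity, for Direct Preference Optimization (DPO) with weight decay on the last layer of an autoregressive model. We consider all training algorithms that succeed on the datasets whose loss has a single, nondegenerate stationary point. First, if the frozen features are rich enough and responses may be arbitrarily long, such an algorithm is pairwise monotone if and only if it returns a global minimizer on every dataset. Second, take responses of at most two tokens and worst-case features. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every such polynomial-time algorithm has a dataset on which one more comparison \emph{in favor of} $y$ takes the probability of $y$ from above $0.99$ to below $0.01$. With $D$ parameters, time $\size^{O(D)}$ suffices to avoid these reversals, and the Exponential Time Hypothesis rules out an exponent $o(D)$ for deterministic algorithms. Under the planted clique conjecture, a single random example defeats all such polynomial-time algorithms.
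\end{abstract}

\section{Introduction}

An annotator who prefers response $y$ to response $z$ expects this report to help $y$. With Direct Preference Optimization (DPO)~\cite{dpo}, the probability of $y$ may nevertheless fall~\cite{pal,razin}. The usual consolation is that the probability of $z$ falls faster, so that the \emph{margin} of $y$ over $z$ still improves.

Bareilles et al.~\cite{source} call this property pairwise monotonicity, and prove it in two regimes. For general smooth models, it holds near a nondegenerate local minimum, when the new comparison has infinitesimal weight (their Theorem~1). For strongly convex losses, it holds for any number of full comparisons (their Theorem~3). Fine-tuning a language model lies in neither regime. Comparisons have unit weight, the loss is not convex, and the training algorithm decides which local minimum is returned. Since the local guarantee holds at every nondegenerate minimum, one may hope that a careful choice among them makes it global.

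\begin{center}
\emph{Can an efficient training algorithm be pairwise monotone without convexity?}
\end{center}

We answer in the negative, under standard complexity assumptions, already for last-layer DPO with weight decay. The algorithm is only asked to succeed on \emph{benign} datasets, whose loss has a single, nondegenerate stationary point. It may return any parameters on the other datasets. We prove the following.

\begin{itemize}
\item For a rich backbone and responses of unbounded length, the pairwise monotone algorithms that solve benign datasets are exactly the global minimizers (Theorem~\ref{th:rigidity}).
\item For responses of at most two tokens and arbitrary features, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time algorithm that finds approximate stationary points of benign datasets suffers a \emph{reversal}. One added comparison takes its own margin from above $\Delta$ to below $-\Delta$, for any prescribed constant $\Delta$ (Theorem~\ref{th:hardness}).
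\item In the same setting, grid search followed by gradient descent avoids reversals. Under the Exponential Time Hypothesis (ETH), no deterministic algorithm improves its exponent from $O(D)$ to $o(D)$ (Theorem~\ref{th:hardness}).
\item Under the planted clique conjecture, a reversal for any such polynomial-time algorithm can be sampled efficiently, without knowing the algorithm (Corollary~\ref{cor:planted}).
\end{itemize}

Section~\ref{sec:context} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:rigidity} characterizes the monotone algorithms. Section~\ref{sec:hardness} gives the example and the lower bounds, and Section~\ref{sec:conclusion} discusses their scope.

\section{Context and Motivations}
\label{sec:context}

\paragraph{Monotonicity in preference learning.}
With one free score per alternative, monotonicity is known for maximum likelihood estimators~\cite{npp} and for generalized Bradley-Terry models~\cite{gbt}. Work following~\cite{source} covers linear models with suitable embeddings~\cite{generalizing}, models that mix comparisons with ratings~\cite{scora}, and tabular DPO viewed as a voting rule~\cite{holliday}. These guarantees concern the minimizer of a convex problem. On the negative side, likelihood displacement~\cite{pal,razin} concerns individual probabilities, and is compatible with a growing margin. Holliday et al.~\cite{holliday} also find violations for Nash learning, and for DPO when a whole ranking is added. We know of no earlier lower bound on pairwise monotonicity that applies to all training algorithms.

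\paragraph{Monotonicity in mechanism design.}
That exact optimizers respond monotonically to their objective is classical~\cite{topkis}. Converses appear in mechanism design. Roberts~\cite{roberts} shows that truthful rules on an unrestricted domain, with at least three outcomes, are affine maximizers. Closer to us, Nisan and Ronen~\cite{nisanronen} show that a truthful VCG-based auction that handles certain easy instances must be optimal. Truthfulness can make an easy approximation problem hard~\cite{pss}, and black-box methods that enforce monotonicity can need exponentially many queries~\cite{cil,glt}. We borrow from this literature the plan of transporting good behavior from an easy input to a hard one. Its theorems do not apply here. Our axiom constrains only the margin of the added comparison, and the easy input must be built by removing stationary points with a comparison that \emph{disfavors} the surviving one.

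\paragraph{Hardness of nonconvex optimization.}
Hiding a descent direction in a cone goes back to Murty and Kabadi~\cite{murty}. Encoding vertices by points in convex position is a standard device in parameterized hardness, see e.g.~\cite{froese}. We use both ideas. Unlike these works, we never ask the algorithm to find or certify an optimum. The optimization task in Theorem~\ref{th:hardness} is solved by gradient descent, and becomes hard only when reversals are forbidden.

\section{Model}
\label{sec:model}

\subsection{Last-layer DPO}

Tokens belong to $\{-1,+1\}$. A \emph{context} $c$ is a pair made of a prompt and a response prefix. A frozen backbone gives it a \emph{label} $(\phi_c,b_c)\in\setR^D\times\setR$, consisting of a feature vector and a reference logit. The next token is $\tau$ with probability
\[
\pi_\theta(\tau|c)=\sigma\big(\tau(\phi_c\cdot\theta+b_c)\big),\qquad \sigma(s)=1/(1+e^{-s}).
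\]
The probability $\pi_\theta(y|x)$ of a response is the product over its tokens, and the reference model is $\pi_0$. A comparison $e=(x,y,z)$ reports that $y$ is preferred to a response $z$ of the same length, under prompt $x$. Its margin, written $s_{yz|x}$ in~\cite{source}, is
\[
s_e(\theta)=\beta\log\frac{\pi_\theta(y|x)}{\pi_0(y|x)}-\beta\log\frac{\pi_\theta(z|x)}{\pi_0(z|x)}.
\]
A dataset $\bD$ is a finite multiset of comparisons, and $\bD+e$ has one more copy of $e$. The loss is
\[
\Loss(\theta|\bD)=\frac\lambda2\norm{\theta}{2}^2+\sum_{e\in\bD}\ell(s_e(\theta)),\qquad \ell(s)=-\log\sigma(s).
\]
Throughout, $\beta,\lambda>0$ are arbitrary fixed rationals. Margins are smooth and have bounded gradients. The loss is coercive, so it has a global minimizer.

Our constructions use $y=(+1,-1,\dots,-1)$ and $z=(-1,\dots,-1)$, of length $L+1$. With $\splus(s)=\log(1+e^s)$, their margin is
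\begin{equation}
\label{eq:margin}
s_e(\theta)=\beta\big(r(\theta)-r(0)\big),\qquad r=a_0+\sum_{j=1}^L\splus(a_j)-\sum_{j=1}^L\splus(a'_j).
\end{equation}
Here $a_0$, $a_j$ and $a'_j$ are the affine functions $\phi_c\cdot\theta+b_c$ of $2L+1$ distinct contexts: the empty prefix, and the prefixes of length $j$ of $z$ and of $y$. One-token responses thus have linear margins, and fall under~\cite[Theorem 3]{source}.

\subsection{Learners}

A \emph{learner} $\Alg$ maps each dataset to a parameter vector.

\begin{definition}
A learner is \emph{pairwise monotone} if $s_e(\Alg(\bD+e))\ge s_e(\Alg(\bD))$ for every dataset $\bD$ and every comparison $e$.
\end{definition}

This is the global pairwise monotonicity of~\cite{source} for added comparisons, applied to the output of an algorithm. Their individual-score, individual-probability and fully pairwise conditions on minimizers each imply the pairwise one, so a violation here violates them too. Constant learners are monotone, and we exclude them by a mild requirement.

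\begin{definition}
A dataset is \emph{benign} if its loss has exactly one stationary point, and the Hessian there is positive definite. A learner is \emph{sound} if it returns this point on every benign dataset.
\end{definition}

In particular, any rule that always returns a local minimum is sound.

\section{Monotone Learners Are Global Minimizers}
\label{sec:rigidity}

Convexity plays no role for global minimizers, by the classical exchange argument~\cite{topkis}.

\begin{proposition}
\label{prop:exchange}
Suppose that $\theta$ and $\theta'$ minimize $\Loss(\cdot|\bD)$ and $\Loss(\cdot|\bD+e)$ respectively, up to an additive error $\gamma\ge0$. Then $\ell(s_e(\theta'))\le\ell(s_e(\theta))+2\gamma$.
\end{proposition}

\begin{proof}
Add $\Loss(\theta|\bD)\le\Loss(\theta'|\bD)+\gamma$ to $\Loss(\theta'|\bD+e)\le\Loss(\theta|\bD+e)+\gamma$.
\end{proof}

Our first result is the converse. It needs a sufficient variety of prompts.

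\begin{assumption}
\label{ass:rich}
For a prompt $x$, let $\Lambda_L(x)$ be the vector of the labels of its contexts whose prefix has length at most $L$. For every $L$, the vectors $\Lambda_L(x)$ are dense in their ambient space as $x$ varies.
\end{assumption}

This holds almost surely for countably infinitely many prompts with independent standard Gaussian labels.

\begin{theorem}
\label{th:rigidity}
Let $D\ge1$, make Assumption~\ref{ass:rich}, and allow responses of any length. A learner is sound and pairwise monotone if and only if it returns a global minimizer of the loss on every dataset.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that the learner returns $\theta_1$, while $\theta_0$ has a smaller loss. We find a comparison $e$ whose repeated copies cancel the loss and leave a shallow bowl centered near $\theta_0$. By soundness, adding these copies moves the learner close to $\theta_0$. But to cancel the loss, the copies must cost more at $\theta_0$ than at $\theta_1$. The margin of $e$ has therefore decreased. Appendix~\ref{app:rigidity} contains the complete argument.
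\end{proof}

\section{Efficient Learners Reverse Preferences}
\label{sec:hardness}

The violations behind Theorem~\ref{th:rigidity} may be tiny, and they use very long responses. This leaves room for an efficient learner that is nearly monotone, or monotone on short responses. We now exclude both.

\subsection{Defining reversals}

In this section, responses have at most two tokens. The learner, which may be randomized, receives the list of comparisons with the rational labels of their contexts. The labels and the dimension are arbitrary. We write $\size(\bD)$ for the bit length of this input plus the largest absolute value of a label entry, and measure running time against it. Hardness therefore cannot come from exponentially large features.

\begin{definition}
A learner is \emph{weakly sound} if, on every benign dataset $\bD$, its output $\theta$ satisfies $\norm{\nabla\Loss(\theta|\bD)}{2}\le1$ with probability at least $0.99$.
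\end{definition}

The loss is nonnegative, and both $\Loss(0|\bD)$ and the Hessian are bounded by a polynomial in $\size(\bD)$. Gradient descent with a suitable step size is thus weakly sound in polynomial time.

\begin{definition}
A pair $(\bD,e)$ is a \emph{$\Delta$-reversal} for a learner if each of the events
\[
s_e(\Alg(\bD))\ge\Delta\qquad\text{and}\qquad s_e(\Alg(\bD+e))\le-\Delta
\]
has probability at least $0.98$.
\end{definition}

In our example, $e$ compares two single tokens with reference logit $0$, so that $\pi_\theta(y|x)=\sigma(s_e(\theta)/\beta)$. For $\Delta\ge5\beta$, the model generates $y$ with probability above $0.99$ before it is told to prefer $y$, and below $0.01$ afterwards.

\subsection{The example}

\begin{proposition}
\label{prop:example}
Fix $\Delta>0$. Given a graph on $n$ vertices and an integer $2\le k\le n$, one can compute in time $n^{O(1)}$ a cube $U\subset\setR^{2k+2}$ and a dataset $\bD$ of two-token comparisons, of dimension $2k+2$ and size $n^{O(1)}$, with the following properties.
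\begin{itemize}
\item[(i)] If the graph has no $k$-clique, then $\bD$ is benign, and $\norm{\nabla\Loss(\theta|\bD)}{2}\le1$ implies $\theta\in U$.
\item[(ii)] From any $k$-clique, one can compute in time $n^{O(1)}$ a one-token comparison $e$, of size $n^{O(1)}$ and with reference logit $0$, such that $s_e\ge\Delta$ on $U$. Moreover, $\bD+e$ is benign, and $\norm{\nabla\Loss(\theta|\bD+e)}{2}\le1$ implies $s_e(\theta)\le-\Delta$.
\end{itemize}
The exponents do not depend on $k$.
\end{proposition}

\begin{proof}[Proof sketch]
Without a clique, the loss increases radially outside $U$. A clique opens a long and narrow descending valley. The comparison $e$ pushes the parameters strongly toward the floor of this valley, and weakly back toward its entrance. The strong push removes all stationary points outside the valley. The weak push loses against the slope, so the parameters slide to the far end, where the margin of $e$ is very negative. Appendix~\ref{app:landscape} builds this landscape, and Appendix~\ref{app:dataset} realizes it by a dataset.
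\end{proof}

\subsection{Lower and upper bounds}

We use the following result of Chen et al.~\cite{chen}: under ETH, no deterministic algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)n^{o(k)}$, for any computable $f$.

\begin{theorem}
\label{th:hardness}
Fix $\Delta>0$, and consider learners for responses of at most two tokens with arbitrary rational labels.
\begin{itemize}
\item[(a)] Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every weakly sound polynomial-time learner has a $\Delta$-reversal. For deterministic learners, $\mathsf P\ne\mathsf{NP}$ suffices.
\item[(b)] Under ETH, so does every deterministic weakly sound learner that runs in time $f(D)\size(\bD)^{o(D)}$, with $f$ computable.
\item[(c)] Some deterministic weakly sound learner runs in time $\size(\bD)^{O(D)}$ and has no $\Delta$-reversal.
\end{itemize}
In (a) and (b), the reversal is one of the pairs $(\bD,e)$ of Proposition~\ref{prop:example}.
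\end{theorem}

\begin{proof}
Suppose that none of these pairs is a $\Delta$-reversal for a weakly sound learner. Given a graph and $k$, build $\bD$ and test whether $\Alg(\bD)\in U$. If there is no $k$-clique, the test passes with probability at least $0.99$, by (i). If there is one, let $e$ be given by (ii). Then $s_e(\Alg(\bD+e))\le-\Delta$ with probability at least $0.99$. As $(\bD,e)$ is not a reversal, $s_e(\Alg(\bD))\ge\Delta$ has probability less than $0.98$, and hence so does $\Alg(\bD)\in U$. A constant number of runs on $\bD$ thus decides the clique problem with bounded error. One run decides it exactly if the learner is deterministic. This proves (a), and also (b), since $D=2k+2$.

For (c), a global minimizer satisfies $\frac\lambda2\norm{\theta}{2}^2\le\Loss(0|\bD)$. It lies in a cube of polynomial radius, on which the loss has a polynomial Lipschitz constant. Searching a grid of $\size(\bD)^{O(D)}$ points therefore minimizes the loss up to $\Delta/3$. Gradient descent from the best grid point decreases the loss further, and reaches a gradient of norm at most $1$ in polynomial time. By Proposition~\ref{prop:exchange}, adding $e$ raises $\ell(s_e)$ by at most $2\Delta/3$. A reversal would raise it by at least $\ell(-\Delta)-\ell(\Delta)=\Delta$.
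\end{proof}

Length two is the smallest possible. With one-token responses the loss is strongly convex, and gradient descent alone achieves the guarantee of (c) in polynomial time.

In Theorem~\ref{th:hardness}, the reversal may depend on the learner and may be hard to find. Both caveats disappear under the planted clique conjecture (see e.g.~\cite{juels}). We use it in the following form: every randomized polynomial-time test has advantage $o(1)$ in distinguishing the random graph $G(n,1/2)$ from the same graph with a clique planted on $k=\lceil n^{1/3}\rceil$ random vertices.

\begin{corollary}
\label{cor:planted}
Fix $\Delta>0$. Draw a graph with a planted clique, and let $(\bD,e)$ be the pair given by Proposition~\ref{prop:example}. Under the planted clique conjecture, every weakly sound polynomial-time learner satisfies
\[
\mathbb P\big[s_e(\Alg(\bD))\ge\Delta\ \text{ and }\ s_e(\Alg(\bD+e))\le-\Delta\big]\ge0.98-o(1).
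\]
\end{corollary}

\begin{proof}
The graph $G(n,1/2)$ has no $k$-clique with probability $1-o(1)$. It thus passes the test $\Alg(\bD)\in U$ with probability at least $0.99-o(1)$. By the conjecture, so does the planted graph. Conclude by (ii) and a union bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The global guarantee of~\cite{source} survives the loss of convexity if training finds a global minimizer. For last-layer DPO with a rich backbone and unbounded responses, no other sound rule has it. Under standard complexity assumptions, even avoiding complete reversals on two-token responses takes about as long as grid search in the worst case. An efficient guarantee must therefore rely on structure in the features or in the data, or on a different model or loss. A better optimizer cannot provide it alone.

\paragraph*{Limitations.}
The features of Section~\ref{sec:hardness} are adversarial and polynomially large, and our results say nothing about how often reversals occur on real data. We assume positive weight decay, and we treat the addition of comparisons but not their intensification. We do not know whether the exact characterization of Theorem~\ref{th:rigidity} holds for responses of bounded length.

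\newpage
\appendix
\begin{center}
{\Large\bf Supplemental material}
\end{center}

\section{Proof that monotone learners are global minimizers}
\label{app:rigidity}

Write $Q_R=[-R,R]^D$ and $\Sigma_R=\{\theta:R\le\norm{\theta}{\infty}\le R+1\}$. We use Hornik's theorem~\cite[Theorem 3]{hornik}: any $C^2$ function on $\setR^D$ can be approximated, uniformly on a compact set together with its derivatives of order at most two, by linear combinations of functions $\sigma(a(\theta))$ with $a$ affine. The next lemma adds control outside the compact set.

\begin{lemma}
\label{lem:margins}
Make Assumption~\ref{ass:rich}. Let $R\ge1$, and let $p$ be $C^2$ in a neighborhood of $Q_{R+1}$, with $p(0)=0$ and $\theta\cdot\nabla p(\theta)<0$ on $\Sigma_R$. For every $\eta>0$, there is a comparison $e$ such that $\norm{s_e-p}{C^2(Q_R)}<\eta$, and $\theta\cdot\nabla s_e(\theta)<0$ whenever $\norm{\theta}{\infty}\ge R$.
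\end{lemma}

\begin{proof}
For $c\in\setR$ and $a$ affine, $j\splus(a+c/j)-j\splus(a)$ tends to $c\sigma(a)$ in $C^2$ as the integer $j$ grows. Applying Hornik's theorem to an extension of $p/\beta$, we obtain a function $r_0$ of the form~\eqref{eq:margin} such that $r=r_0$ satisfies
\begin{equation}
\label{eq:open}
\norm{\beta(r-r(0))-p}{C^2(Q_R)}<\eta\qquad\text{and}\qquad\theta\cdot\nabla r<0\ \text{ on }\Sigma_R.
\end{equation}
Let $A$ be $1$ plus the sum of the $\ell_1$ norms of the slopes of the affine functions in $r_0$. Subtract from $r_0$ the $2D$ \emph{barriers}
\[
\splus\big(M(\pm\theta_i-R-\tfrac12)\big),\qquad 1\le i\le D,
\]
and add $2D$ constant terms $\splus(0)$ to keep the form~\eqref{eq:margin}. The barriers tend to $0$ in $C^2(Q_R)$ as $M\to\infty$. The two barriers of coordinate $i$ sum to an even convex function of $\theta_i$, whose radial derivative is nonnegative. We can thus fix $M>2A+4D+2R+4$ so that~\eqref{eq:open} still holds.

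Condition~\eqref{eq:open} is open in the labels. By Assumption~\ref{ass:rich}, some prompt yields a function $r$ that satisfies it, and whose labels differ from ours by at most $1$ in total $\ell_1$ norm. Let $e$ be the corresponding comparison.

It remains to bound $\theta\cdot\nabla r$ when $\rho=\norm{\theta}{\infty}\ge R+1$. The terms other than barriers contribute at most $A\rho$. A barrier has a label $(\phi,b)$ with $b<0$, and contributes
\[
-\sigma(\phi\cdot\theta+b)\,\phi\cdot\theta\le\sup_{s\ge0}s\,\sigma(-s)\le1.
\]
The barrier that matches the largest coordinate of $\theta$ and its sign has $\phi\cdot\theta\ge(M-1)\rho$ and $\phi\cdot\theta+b\ge M/2-R-2\ge0$. Hence $\theta\cdot\nabla r\le A\rho+2D-(M-1)\rho/2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigidity}]
A learner that returns global minimizers is sound. It is monotone by Proposition~\ref{prop:exchange} with $\gamma=0$, since $\ell$ is strictly decreasing.

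Conversely, let $\Alg$ be sound and pairwise monotone. Fix $\bD$, let $F=\Loss(\cdot|\bD)$ and $\theta_1=\Alg(\bD)$, and suppose that $F(\theta_0)<F(\theta_1)$ for some $\theta_0$. The data term of $F$ has a bounded gradient. So we can choose $R\ge2$ such that $\theta_0,\theta_1\in Q_{R-1}$, and $\theta\cdot\nabla F>0$ whenever $\norm{\theta}{\infty}\ge R$. Choose $\alpha>0$ with $\alpha\norm{\theta_1-\theta_0}{2}^2<F(\theta_1)-F(\theta_0)$, and set
\[
G(\theta)=\alpha\norm{\theta-\theta_0}{2}^2+C\sum_{i=1}^D\max(0,|\theta_i|-R+1)^4,\qquad h=G-F.
\]
On $\Sigma_R$, the sum has radial derivative at least $4R$. Fix $C>0$ so large that $\theta\cdot\nabla h>0$ on $\Sigma_R$. The function $G$ is minimal at $\theta_0$ and satisfies $\nabla^2G\succeq2\alpha I$. The choice of $\alpha$ gives $h(\theta_0)>h(\theta_1)$.

The map $\ell$ is a decreasing diffeomorphism from $\setR$ to $(0,\infty)$. For a large enough integer $N$, the function
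\[
p=\ell^{-1}\Big(\ell(0)+\frac{h-h(0)}{N}\Big)
\]
is defined on $Q_{R+2}$. It meets the hypotheses of Lemma~\ref{lem:margins}, and $p(\theta_0)<p(\theta_1)$. Let $e_j$ be the comparison given by the lemma for $\eta=1/j$. Let $\bD_j$ consist of $\bD$ and $N$ copies of $e_j$, and let $F_j=F+N\ell(s_{e_j})$ be its loss.

When $\norm{\theta}{\infty}\ge R$, both terms of $F_j$ have a positive radial derivative. All stationary points of $F_j$, including its global minimizers, thus lie in $Q_R$. Moreover, $F_j$ converges in $C^2(Q_R)$ to $F+N\ell(p)$, which is $G$ plus a constant. For large $j$, it is therefore strongly convex on $Q_R$. So $\bD_j$ is benign, and its minimizer tends to $\theta_0$. Soundness gives $\Alg(\bD_j)\to\theta_0$.

Applying monotonicity $N$ times gives $s_{e_j}(\Alg(\bD_j))\ge s_{e_j}(\theta_1)$. In the limit, $p(\theta_0)\ge p(\theta_1)$, a contradiction.
\end{proof}

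\section{Construction of the landscape}
\label{app:landscape}

Fix a graph on $\{1,\dots,n\}$ and $2\le k\le n$. Rounding up, we may assume that $\Delta$ is a positive integer. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

\paragraph{A smooth hinge.}
Define $H$ by $H=0$ on $(-\infty,0]$, $H'(s)=3s^2-2s^3$ on $[0,1]$, and $H'=1$ on $[1,\infty)$. It is convex and $C^2$, and $H''$ is Lipschitz. If $\omega$ is affine and $\omega(v')\ge0$, then convexity gives, for all $v$,
\begin{equation}
\label{eq:hinge}
(v-v')\cdot\nabla[H(-\omega)](v)\ \ge\ H(-\omega(v))\ \ge\ \max\big(0,\ \omega(v)_--1\big).
\end{equation}

\paragraph{Linear forms.}
The variable is $v=(p_1,q_1,\dots,p_k,q_k,t,u)\in\setR^{2k+2}$. Block $i$ encodes vertex $a$ when $(p_i,q_i)=(at,a^2t)$. For $1\le i\le k$, define
\begin{align*}
d_{i,a}&=q_i-2ap_i+a^2t &&(1\le a\le n),\\
c_{i,a}&=q_i-(2a+1)p_i+a(a+1)t &&(0\le a\le n),\\
g_{i,a}&=d_{i,a}-d_{i,a+1}=2p_i-(2a+1)t &&(1\le a<n).
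\end{align*}
Note that $2d_{i,a}=c_{i,a-1}+c_{i,a}$. The coefficients of $d_{i,a}$ and of $c_{i,a}$ have $\ell_1$ norm at most $3n^2$, and those of $g_{i,a}$ at most $3n$. A \emph{conflict} is a tuple $(i,j,a,b)$ such that $1\le i<j\le k$ and the vertices $a,b$ are equal or nonadjacent.

\paragraph{Constants.}
Let $m=k(n+5)+5$, and set
\begin{gather*}
K=3^{\Delta+1}(6n^8+1),\qquad W=2K,\qquad \delta=4n^2(mW+1),\qquad t_1=6n\delta+1,\\
\varepsilon=\frac1{7kn^2Kt_1},\qquad T=\frac{8(\Delta+1)}\varepsilon,\qquad \xi=\frac1{10n^2}.
\end{gather*}
Let $v^0$ have all coordinates zero except $u=u_0$, where $\varepsilon\big(K(u_0+t_1)+u_0/4\big)=\Delta+1$. Choose a positive integer $S=n^{O(1)}$ so large that, with $\mu=\lambda/(\varepsilon S^2)$,
\begin{equation}
\label{eq:scale}
\frac{2(2k+2)}{\varepsilon S}\le\xi,\qquad\text{and}\qquad\mu\norm{v-v^0}{1}\le\xi\quad\text{whenever }\norm{v}{\infty}\le n^2(T+t_1)+\delta.
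\end{equation}
All these constants are rationals with numerator and denominator $n^{O(1)}$.

\paragraph{The landscape.}
Let $\Omega$ be the following set of $m$ affine functions, which we call \emph{walls}:
\[
c_{i,a},\qquad n^2t\pm p_i,\qquad n^2t\pm q_i,\qquad n^2t\pm u,\qquad u,\qquad u-t+t_1,\qquad T-u.
\]
They are all nonnegative at $v=0$. Define
\begin{align*}
Z_i&=d_{i,1}-\sum_{a=1}^{n-1}H(g_{i,a}-3n\delta),\\
P_0&=-\frac t2+\sum_{i=1}^kZ_i+\sum_{\text{conflicts }(i,j,a,b)}H(t-d_{i,a}-d_{j,b}),\\
P&=P_0+W\sum_{\omega\in\Omega}H(-\omega),\qquad\qquad \Phi(v)=P(v)+\frac\mu2\norm{v-v^0}{2}^2.
\end{align*}
The $Z_i$ are the only nonconvex terms. There are at most $n^4/2$ conflicts, so that everywhere
\begin{equation}
\label{eq:lipschitz}
\norm{\nabla P_0}{1}\le\tfrac12+6n^3+\tfrac72n^6\le5n^6.
\end{equation}
Let $U_0=[-\delta,\delta]^{2k+2}$. On $U_0$ we have $g_{i,a}\le3n\delta$, hence $\nabla^2Z_i=0$ and $\nabla^2P\succeq0$.

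\begin{lemma}
\label{lem:no}
If the graph has no $k$-clique and $\norm{\nabla\Phi(v)}{1}\le\xi$, then $v\in U_0$.
\end{lemma}

\begin{proof}
Let $V=\sum_{\omega\in\Omega}\omega(v)_-$. By~\eqref{eq:hinge} with $v'=0$, we have $v\cdot\nabla P\ge v\cdot\nabla P_0+W(V-m)$. We claim that
\begin{equation}
\label{eq:radial}
v\cdot\nabla P(v)\ge\frac{\norm{v}{\infty}}{2n^2}-mW-1.
\end{equation}

If $t<0$, the walls that involve $n^2t$ give $V\ge\norm{v}{\infty}$. Then~\eqref{eq:lipschitz} yields $v\cdot\nabla P\ge(W-5n^6)\norm{v}{\infty}-mW$, which implies~\eqref{eq:radial}.

If $t\ge0$, the same walls give $\norm{v}{\infty}\le n^2t+V$. Also, $g_{i,a}$ is nonincreasing in $a$, so
\[
v\cdot\nabla Z_i\ \ge\ d_{i,1}-\sum_{a=1}^{n-1}(g_{i,a})_+\ =\ \min_{1\le a\le n}d_{i,a}.
\]
Let $a_i$ attain this minimum. Since there is no $k$-clique, some $(i,j,a_i,a_j)$ is a conflict. By~\eqref{eq:hinge}, it contributes at least $t-d_{i,a_i}-d_{j,a_j}-1$ to $v\cdot\nabla P_0$, and the other conflicts contribute at least $0$. Therefore
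\[
v\cdot\nabla P_0\ \ge\ \frac t2-1+\sum_{l\ne i,j}d_{l,a_l}\ \ge\ \frac t2-1-V,
\]
because $d_{l,a_l}$ is the average of two walls of block $l$. So $v\cdot\nabla P\ge t/2+(W-1)V-mW-1$, which again implies~\eqref{eq:radial}.

Finally, $\mu(v-v^0)\cdot v\ge-\mu v^0\cdot v\ge-\xi\norm{v}{\infty}$, by~\eqref{eq:scale} at the origin. Since $v\cdot\nabla\Phi\le\xi\norm{v}{\infty}$, we get $\big(\frac1{2n^2}-2\xi\big)\norm{v}{\infty}\le mW+1$. Hence $\norm{v}{\infty}\le\delta$.
\end{proof}

Now suppose that $w=(w_1,\dots,w_k)$ lists a $k$-clique. Let $\Omega_w$ consist of the $2k+1$ walls $c_{i,w_i-1}$, $c_{i,w_i}$ and $u-t+t_1$. The margin of the added comparison will be the affine function
\[
\bar s(v)=\Delta+1-\varepsilon\Big(K\sum_{\omega\in\Omega_w}\omega(v)+\frac u4\Big).
\]
By the choice of $u_0$, we have $\bar s(v^0)=0$. On $U_0$, the parenthesis is at most $K(6kn^2\delta+3\delta+t_1)\le1/\varepsilon$, so
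\begin{equation}
\label{eq:before}
\bar s\ge\Delta\quad\text{on }U_0.
\end{equation}

\begin{lemma}
\label{lem:yes}
Let $\Phi_w=\Phi+\varepsilon^{-1}\ell(\bar s)$. There is a convex set $U_1$, on which $\nabla^2P\succeq0$, such that $\norm{\nabla\Phi_w(v)}{1}\le\xi$ implies $v\in U_1$ and $\bar s(v)\le-\Delta$.
\end{lemma}

\begin{proof}
The floor of the valley is the segment
\[
\Gamma=\big\{v:\ 0\le u\le T,\ \ t=u+t_1,\ \ p_i=w_it\ \text{ and }\ q_i=w_i^2t\ \text{ for all }i\big\}.
\]
On $\Gamma$ we have $c_{i,a}=(w_i-a)(w_i-a-1)t$. All walls are thus nonnegative on $\Gamma$, and those of $\Omega_w$ vanish. Let $U_1$ be the set of points within $\ell_\infty$ distance $\delta$ of $\Gamma$. It is convex, and the second bound of~\eqref{eq:scale} holds on it.

\emph{Step 1: the loss is convex on $U_1$.}
On $\Gamma$, the form $g_{i,a}=(2w_i-2a-1)t$ is at least $t_1$ if $a<w_i$, and at most $-t_1$ otherwise. On $U_1$, it follows that $g_{i,a}-3n\delta$ is at least $1$ if $a<w_i$, and negative otherwise. Hence
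\begin{equation}
\label{eq:affine}
\nabla Z_i=\nabla d_{i,w_i}\quad\text{and}\quad\nabla^2Z_i=0\quad\text{on }U_1.
\end{equation}
In particular, $\nabla^2P\succeq0$ on $U_1$.

\emph{Step 2: almost stationary points lie in $U_1$.}
Assume that $\norm{\nabla\Phi_w(v)}{1}\le\xi$. Let $u'$ be the projection of $u$ on $[0,T]$, and let $v'$ be the point of $\Gamma$ with last coordinate $u'$. Set
\[
Y=|u-u'|+\sum_{\omega\in\Omega_w}|\omega(v)|.
\]
Writing $c^-=c_{i,w_i-1}(v)$ and $c^+=c_{i,w_i}(v)$, we have
\[
t-t'=(u-u')-(u-t+t_1),\qquad p_i-w_it=\frac{c^--c^+}2,\qquad q_i-w_i^2t=\frac{c^-+c^+}2+w_i(c^--c^+).
\]
As $n+\frac12\le n^2$, these identities give $\norm{v-v'}{\infty}\le n^2Y$. We now bound from below the four contributions to $(v-v')\cdot\nabla\Phi_w(v)$.
\begin{itemize}
\item By~\eqref{eq:lipschitz}, $P_0$ contributes at least $-5n^8Y$.
\item By~\eqref{eq:scale}, the quadratic term contributes at least $\mu(v'-v^0)\cdot(v-v')\ge-\xi n^2Y$.
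\item Apply~\eqref{eq:hinge} to all walls, and keep only $\Omega_w$, $u$ and $T-u$. The walls contribute at least
\[
W\Big(\sum_{\omega\in\Omega_w}\omega(v)_-+|u-u'|-(2k+3)\Big).
\]
\item The term $\varepsilon^{-1}\ell(\bar s)$ is convex, so its derivative along $v-v'$ is at least as large at $v$ as at $v'$. It contributes at least
\[
\kappa\Big(K\sum_{\omega\in\Omega_w}\omega(v)+\frac{u-u'}4\Big),\qquad\kappa=\sigma(-\bar s(v')).
\]
Since $\bar s(v')\le\Delta+1$ and $\Delta\ge1$, we have $3^{-\Delta-1}\le\kappa\le1$.
\end{itemize}
Because $W=2K$, we have $Ws_-+\kappa Ks\ge\kappa K|s|$ for every real $s$, and $W-\kappa/4\ge\kappa K$. The last two contributions thus sum to at least $\kappa KY-(2k+3)W$. The total is at most $\xi n^2Y$, so
\[
(\kappa K-5n^8-2\xi n^2)\,Y\le(2k+3)W.
\]
The factor on the left is at least $1$. Hence $\norm{v-v'}{\infty}\le n^2Y\le n^2(2k+3)W\le\delta$, and $v\in U_1$.

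\emph{Step 3: they lie at the far end.}
Let $h=(w_1,w_1^2,\dots,w_k,w_k^2,1,1)$ be the direction of $\Gamma$. Then $\norm{h}{\infty}\le n^2$ and $d_{i,a}(h)=(w_i-a)^2$. Suppose that $u\le T$, and consider the contributions to $h\cdot\nabla\Phi_w(v)$.
\begin{itemize}
\item Each $Z_i$ contributes $0$, by~\eqref{eq:affine}.
\item A conflict contributes a nonnegative multiple of $1-(w_i-a)^2-(w_j-b)^2$. This is at most $0$, since $w$ is a clique and so $(a,b)\ne(w_i,w_j)$.
\item The wall $T-u$ contributes $0$. Every other wall is nondecreasing along $h$, and contributes at most $0$.
\item The term $-t/2$ contributes $-\frac12$, the quadratic term at most $\xi n^2=\frac1{10}$, and the term $\varepsilon^{-1}\ell(\bar s)$ at most $\frac14$.
\end{itemize}
Thus $h\cdot\nabla\Phi_w(v)\le-\frac3{20}$, which contradicts $|h\cdot\nabla\Phi_w(v)|\le\xi n^2=\frac1{10}$. So $u>T$. Since $\varepsilon KY\le\varepsilon K\delta\le1$, we conclude that
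\[
\bar s(v)\le\Delta+1+\varepsilon KY-\frac{\varepsilon T}4\le\Delta+2-2(\Delta+1)=-\Delta.\qedhere
\]
\end{proof}

\section{Proof that two-token comparisons realize the landscape}
\label{app:dataset}

\begin{lemma}
\label{lem:realize}
Let $B,R\ge1$ be integers and $\zeta\in(0,1]$. Let $\Psi(\theta)=\sum_{j=1}^Jf_j(\phi_j\cdot\theta)$, where each $\phi_j$ is rational with $\norm{\phi_j}{2}\le B$, and each $f_j$ is a $C^2$ piecewise polynomial with rational data. Assume that $|f_j'|\le B$, that $|f_j''|\le B$, and that $f_j''$ is $B$-Lipschitz. Then there is a dataset $\bD$ of two-token comparisons whose data term $E=\sum_{e\in\bD}\ell(s_e)$ satisfies
\begin{align*}
&\norm{\nabla E}{2}\le JB^2+1&&\text{on }\setR^D,\\
&\norm{\nabla E-\nabla\Psi}{2}\le\zeta\quad\text{and}\quad\norm{\nabla^2E-\nabla^2\Psi}{\mathrm{op}}\le\zeta&&\text{for }\norm{\theta}{2}\le R.
\end{align*}
Its size, and the time to compute it, are polynomial in $B$, $R$, $1/\zeta$ and the description length of $\Psi$.
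\end{lemma}

\begin{proof}
Consider one term $f(\phi\cdot\theta)$, and let $\psi(s)=f'(s)H'(BR+1-|s|)$. This function equals $f'$ on $[-BR,BR]$ and vanishes for $|s|\ge BR+1$. Also $|\psi|\le B$, and both $\psi$ and $\psi'$ are $O(B)$-Lipschitz. It suffices to build a dataset with data term $\hat f(\phi\cdot\theta)$ such that
\begin{equation}
\label{eq:oned}
|\hat f'-\psi|\le\frac\zeta{JB^2}\quad\text{and}\quad|\hat f''-\psi'|\le\frac\zeta{JB^2}\quad\text{on all of }\setR.
\end{equation}
Indeed, the union of these $J$ datasets then has the stated properties. We make three approximations, with integer parameters $M$, $I\ge B$ and $N$. Each error bound holds uniformly on $\setR$, for the first and second derivatives.

\emph{Smoothing.}
Let $f_M(s)=\int\psi(a)\,\sigma(M(s-a))\,da$. Then $f_M'$ and $f_M''$ are the convolutions of $\psi$ and $\psi'$ with the probability density $M\sigma'(M\,\cdot)$, whose first absolute moment is $O(1/M)$. They differ from $\psi$ and $\psi'$ by $O(B/M)$.

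\emph{Discretization.}
Replace $f_M$ by the Riemann sum $\sum_{a\in\mathbb Z/I}c_a\,\sigma(M(s-a))$, where $c_a=\psi(a)/I\in[-1,1]$. It has $O(BRI)$ nonzero terms. The integrands of $f_M'$ and $f_M''$ are $O(BM^3)$-Lipschitz in $a$, and are supported on an interval of length $O(BR)$. The error is $O(B^2RM^3/I)$.

\emph{Comparisons.}
Consider one term $c_a\sigma(\omega)$, where $\omega=M(\phi\cdot\theta-a)$, and let $\nu=2c_a/(\beta N)$. Take $N$ copies of a two-token comparison on a new prompt, with $a_0=0$, $a_1=\omega-\nu$ and $a_1'=\omega$ in~\eqref{eq:margin}. As a function of $\omega$, $r=\splus(\omega-\nu)-\splus(\omega)$ satisfies
\[
|r|\le|\nu|,\qquad r'=-\nu\sigma'+O(\nu^2),\qquad r''=-\nu\sigma''+O(\nu^2).
\]
So the margin is $O(1/N)$, and $\ell'(s_e)=-\frac12+O(1/N)$. Since $\ell''$ is bounded, the first two derivatives of $N\ell(s_e)$ in $\omega$ are $c_a\sigma'+O(1/N)$ and $c_a\sigma''+O(1/N)$. Summing over $a$, the error in the variable $s=\phi\cdot\theta$ is $O(BRIM^2/N)$.

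Choosing $M$, then $I$, then $N$ polynomially large gives~\eqref{eq:oned}. All labels are rational, of polynomial magnitude and bit length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We use the notation of Appendix~\ref{app:landscape} and the change of variable $v=v^0+S\theta$. Let $U=\{\theta:v\in U_0\}$ and $\Psi(\theta)=\varepsilon P(v)$. By the definition of $\mu$,
\[
\Psi(\theta)+\frac\lambda2\norm{\theta}{2}^2=\varepsilon\Phi(v).
\]
For a clique $w$, the function $\theta\mapsto\bar s(v^0+S\theta)$ is linear, since $\bar s(v^0)=0$. By~\eqref{eq:margin} with $L=0$, it is the margin of a one-token comparison $e$ on a new prompt, with reference logit $0$. By~\eqref{eq:before}, $s_e\ge\Delta$ on $U$.

The function $\Psi$ has the form required by Lemma~\ref{lem:realize}, with $J,B=n^{O(1)}$. We take $B$ large enough to also bound $\norm{\nabla s_e}{2}$, whatever the vertices $w_1,\dots,w_k$. Let $\bD$ be the dataset given by the lemma for
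\[
R=\big\lceil(JB^2+B+2)/\lambda\big\rceil\qquad\text{and}\qquad\zeta=\min(1,\lambda/2).
\]
Both $\bD$ and $U$ are computed in time $n^{O(1)}$ from the graph and $k$ alone.

Let $(F,\Phi_*,U_*)$ stand for $(\Loss(\cdot|\bD),\Phi,U_0)$ in case (i), and for $(\Loss(\cdot|\bD+e),\Phi_w,U_1)$ in case (ii). In both cases, $F(\theta)=\varepsilon\Phi_*(v)+E(\theta)-\Psi(\theta)$. Suppose that $\norm{\nabla F(\theta)}{2}\le1$. The global bound of Lemma~\ref{lem:realize} gives $\lambda\norm{\theta}{2}\le1+(JB^2+1)+B$, so $\norm{\theta}{2}\le R$. The bound on this ball then gives $\varepsilon S\norm{\nabla\Phi_*(v)}{2}\le2$, hence $\norm{\nabla\Phi_*(v)}{1}\le\xi$ by~\eqref{eq:scale}. In case (i), Lemma~\ref{lem:no} yields $\theta\in U$. In case (ii), Lemma~\ref{lem:yes} yields $v\in U_1$ and $s_e(\theta)\le-\Delta$.

In particular, every stationary point of $F$ lies in the convex set $\{\theta:\norm{\theta}{2}\le R,\ v\in U_*\}$. On this set, $\nabla^2\Psi\succeq0$. Since $\ell(s_e)$ is convex, $\nabla^2F\succeq(\lambda-\zeta)I\succ0$ there. So $F$ has at most one stationary point, and its Hessian at that point is positive definite. It has one by coercivity, and the dataset is benign.
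\end{proof}

\end{document}
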